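# One Completed Square Proves the Convergence of FedAMP

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) give two convergence theorems for FedAMP, their method for personalized federated learning: one for convex models and one for smooth non-convex models. We derive both from a single completed square, which recenters the clients' local problem at an ordinary gradient step on the whole objective. Evaluating the recentered problem at an optimal solution proves the first theorem. Evaluating it at its center proves the second. The proofs are self-contained and improve the explicit constants. The non-convex proof also dispenses with bounded gradients and exact local training.

## 1 Introduction

Personalized federated learning lets clients with different data distributions cooperate while each keeps its own model. FedAMP (Huang et al. 2021) does this in two steps per round. A server takes a gradient step on a penalty that couples the models, and each client then takes a proximal step on its own loss. The main theoretical result about FedAMP is an $\mathcal O(1/\sqrt K)$ guarantee after $K$ rounds, together with an asymptotic guarantee for diminishing step sizes, in both the convex and the smooth non-convex case.

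The obstacle in the analysis is that the two steps use derivatives at different points. The penalty is differentiated at the old models, whereas the optimality condition of the proximal step differentiates the loss at the new ones. The usual proofs bridge this gap through the displacement between consecutive iterates. They introduce it in one estimate and eliminate it in another, and they do so differently in the two cases.

We avoid the gap by taking every derivative at the old models. The local objective then becomes a squared distance to an ordinary gradient step, plus a Taylor remainder. This simplifies the analysis in three ways.

First, one calculation serves both theorems, and each then needs one chain of inequalities and a telescoping sum. Second, the displacement is never estimated. Third, the entire second stage of the standard non-convex proof, which converts a short step into a small gradient, disappears. The hypotheses needed for that stage disappear with it, as Section 6 shows.

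## 2 Related Works

FedAMP is an instance of the proximal gradient method, so the general theory of that method is the right benchmark for simplicity. Three lines of work are relevant: convex splitting, non-convex splitting, and comparison of a subproblem with a test point.

Convex splitting under bounded subgradients was analyzed by Duchi and Singer (2009) and Bertsekas (2011). The one-step inequality that we obtain in the convex case is known. Bello Cruz (2017, Lemma 2.1) proves it from the proximal optimality condition and three subgradient inequalities. Asi and Duchi (2019, Lemmas 3.3 and 3.4), in a model-based framework related to that of Davis and Drusvyatskiy (2019), prove a three-point inequality and then remove the displacement by Young's inequality. Their argument is the shortest we know and the closest to ours. Our convex proof rests on the same convexity facts, and its saving is modest: the removal step becomes the observation that two terms are non-negative.

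Non-convex splitting is normally analyzed in two stages (Attouch, Bolte, and Svaiter 2013; Mairal 2013, Proposition 2.1). A *sufficient decrease* estimate compares the new iterate with the old one and controls the displacement or the surrogate error. A *relative error* estimate then bounds the gradient by that quantity, using the optimality condition of the subproblem and a Lipschitz gradient. Our proof changes the comparison point in the first stage, which makes the second stage unnecessary.

Comparison with a test point is an old idea. Nesterov (2013) and Mairal (2013) use points on the segment toward a minimizer, and trust-region theory uses a gradient step, the Cauchy point (Conn, Gould, and Toint 2000). We borrow the latter device. Rewriting the proximal gradient subproblem is also familiar, for example from the forward-backward envelope (Themelis, Stella, and Patrinos 2018) and the Bregman reformulation of Zhou, Liang, and Shen (2015).

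What we add is the choice of a form of the subproblem from which both FedAMP theorems can be read off. No result cited above is used in the proofs. Huang et al. defer their proofs to separate appendices, which we have neither examined nor used.

## 3 Personalized Federated Learning Problem

This section recalls the setting of Huang et al. Each of $m$ clients has parameters $\mathbf w_i\in\mathbb R^d$ and a loss $F_i:\mathbb R^d\to\mathbb R$. With $W=[\mathbf w_1,\dots,\mathbf w_m]$ and $\lambda>0$, the objective is

$$
\mathcal G(W)=\mathcal F(W)+\lambda\mathcal A(W),\qquad
\mathcal F(W)=\sum_{i}F_i(\mathbf w_i),\qquad
\mathcal A(W)=\sum_{i<j}A(\|\mathbf w_i-\mathbf w_j\|^2). \tag{1}
$$

Matrices carry the Frobenius inner product and norm. As in the original theorems, $W^*$ is a minimizer of $\mathcal G$ and $\mathcal G^*=\mathcal G(W^*)$.

The *attention-inducing function* $A:[0,\infty)\to\mathbb R$ is non-linear, increasing and concave, with $A(0)=0$. It has a continuous derivative on $(0,\infty)$, and $a:=A'(0^+)$ is finite. We take $A$ to be continuous at $0$, which the hypotheses of either theorem force when $m\ge2$. Then $\mathcal A$ is continuously differentiable.

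## 4 Recentering Federated Attentive Message Passing

We first recall the iteration and then carry out the calculation on which both proofs rest.

### 4.1 The Method

Given $W^0$ and step sizes $\alpha_k>0$, round $k$ of FedAMP computes

$$
U^k=W^{k-1}-\alpha_k\nabla\mathcal A(W^{k-1}), \tag{2}
$$

$$
W^k\in\arg\min_W\ \mathcal F(W)+\frac{\lambda}{2\alpha_k}\|W-U^k\|^2. \tag{3}
$$

The server performs (2), and (3) separates into one problem per client. These are Eqs. (3) and (4) of Huang et al. The columnwise weights in their Eq. (5) omit a factor of 2. Read literally, they give the same iteration with $A/2$ in place of $A$.

### 4.2 The Recentered Local Problem

Put $\eta_k=\alpha_k/\lambda$. Fix a round $k$, and abbreviate $X=W^{k-1}$, $\alpha=\alpha_k$ and $\eta=\eta_k$. Let $Y$ be a subgradient of $\mathcal F$ at $X$ in the convex case, and $\nabla\mathcal F(X)$ in the smooth case. Define

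$$
g=Y+\lambda\nabla\mathcal A(X),\qquad T=X-\eta g=U^k-\eta Y.
$$

Thus $T$ is an ordinary (sub)gradient step on $\mathcal G$. The first-order remainders at $X$ are

$$
\begin{aligned}
R_{\mathcal F}(W)&=\mathcal F(W)-\mathcal F(X)-\langle Y,W-X\rangle,\\
R_{\mathcal A}(W)&=\mathcal A(W)-\mathcal A(X)-\langle\nabla\mathcal A(X),W-X\rangle.
\end{aligned}
$$

**Lemma 1.** *Up to an additive constant, $2\eta$ times the objective in (3) equals*

$$
\Phi(W):=\|W-T\|^2+2\eta R_{\mathcal F}(W). \tag{4}
$$

*In particular, $W^k$ minimizes $\Phi$. Moreover,*

$$
\Phi(W)=\|W-X\|^2-2\alpha R_{\mathcal A}(W)+2\eta\big(\mathcal G(W)-\mathcal G(X)\big)+\eta^2\|g\|^2. \tag{5}
$$

*Proof.* Since $T=U^k-\eta Y$, we have $\|W-T\|^2=\|W-U^k\|^2+2\eta\langle Y,W\rangle+\text{const}$. The linear term cancels the one in $2\eta R_{\mathcal F}(W)$, which proves the first claim. For (5), expand

$$
\|W-T\|^2=\|W-X\|^2+2\eta\langle g,W-X\rangle+\eta^2\|g\|^2
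$$

and substitute $\langle g,W-X\rangle=\mathcal G(W)-\mathcal G(X)-R_{\mathcal F}(W)-\lambda R_{\mathcal A}(W)$. ∎

## 5 Convergence Analysis of FedAMP

We now state the two guarantees and check that they contain the original ones. Huang et al. impose the following condition in both theorems. We need it only in the first.

**Assumption 1.** For some $B>0$ and all $k\ge0$, the matrix $\lambda\nabla\mathcal A(W^k)$ and every element of $\partial\mathcal F(W^k)$ have norm at most $B$.

The convex case comes first.

**Theorem 1.** *Let $\mathcal F$ and $\mathcal A$ be convex, and let Assumption 1 hold. For any $K\ge1$, the step sizes $\alpha_1=\dots=\alpha_K=\lambda/\sqrt K$ give*

$$
\min_{0\le k\le K}\mathcal G(W^k)\le\mathcal G^*+\frac{\|W^0-W^*\|^2+4B^2}{2\sqrt K}.
$$

*Step sizes with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$ give $\liminf_{k\to\infty}\mathcal G(W^k)=\mathcal G^*$.*

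Theorem 1 of Huang et al. has the same hypotheses and the larger error term $(\|W^0-W^*\|^2+5B^2)/\sqrt K$. It therefore follows, as does its count of $\mathcal O(\epsilon^{-2})$ rounds for accuracy $\epsilon$. The proof, in Appendix A, evaluates $\Phi$ at $W^*$.

We turn to smooth objectives that need not be convex.

**Theorem 2.** *Let $\mathcal F$ and $\mathcal A$ have $L$-Lipschitz gradients, and put $M=L\max\{2,\lambda\}$. For any $K\ge1$, the step sizes $\alpha_1=\dots=\alpha_K=\lambda/\sqrt K$ give*

$$
\min_{0\le k\le K}\|\nabla\mathcal G(W^k)\|^2\le\frac{4(\mathcal G(W^0)-\mathcal G^*)}{\sqrt K}+\frac{M^2\|\nabla\mathcal G(W^0)\|^2}{K},
$$

*and the last term can be dropped when $K\ge M^2$. Step sizes with $\sum_k\alpha_k=\infty$ and $\alpha_k\to0$ give $\liminf_{k\to\infty}\|\nabla\mathcal G(W^k)\|=0$.*

Theorem 2 of Huang et al. additionally requires Assumption 1, and its bound is

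$$
\frac{18(\mathcal G(W^0)-\mathcal G^*+20LB^2)}{\sqrt K}+\mathcal O\!\left(\frac1K\right).
$$

Our first term is no larger than theirs, and under Assumption 1 our second term is at most $4M^2B^2/K$. Their asymptotic statement assumes $\sum_k\alpha_k^2<\infty$, which implies $\alpha_k\to0$. So their theorem follows for every $\lambda>0$, as does its count of $\mathcal O(\epsilon^{-4})$ rounds for gradient norm $\epsilon$. The proof, in Appendix B, evaluates $\Phi$ at $T$.

## 6 FedAMP with Inexact Local Training

Clients with non-convex models can rarely solve (3) exactly. The proof of Theorem 2 covers them too, because it uses only $\Phi(W^k)\le\Phi(T)$ and *upper* bounds on the two remainders.

**Corollary 3.** *Let $\mathcal F$ be differentiable, with*

$$
\mathcal F(W)\le\mathcal F(X)+\langle\nabla\mathcal F(X),W-X\rangle+\tfrac L2\|W-X\|^2\quad\text{for all }W,X,
$$

*and let $A$ be any attention-inducing function as in Section 3. In place of (3), let client $i$ return any point at which $F_i(\mathbf w)+\|\mathbf w-\mathbf u_i^k\|^2/(2\eta_k)$ is at most its value at*

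$$
\mathbf t_i=\mathbf u_i^k-\eta_k\nabla F_i(\mathbf w_i^{k-1}),
$$

*where $\mathbf u_i^k$ is column $i$ of $U^k$. Then the conclusions of Theorem 2 hold with $M=2\max\{L,\lambda ma\}$.*

The point $\mathbf t_i$ is one gradient step of size $\eta_k$ on the local objective, starting from the client's previous model. A client may therefore take this step and continue with any descent method for as long as it likes. No Lipschitz condition on $\nabla\mathcal A$ is needed. The proof is in Appendix C.

## 7 Conclusions

A round of FedAMP is a (sub)gradient step on the whole objective followed by a proximal step on the Taylor remainder of the loss. In this form, its two convergence theorems come from two test points for the same function. The argument recovers both theorems in full, and it shows that the non-convex guarantee needs neither bounded gradients nor exact local solutions.

## Appendix A: Proof of Theorem 1

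By convexity, $R_{\mathcal F}\ge0$ and $R_{\mathcal A}\ge0$. In particular, $\Phi\ge0$ by (4). Therefore

$$
\|W^k-W^*\|^2\ \le\ \Phi(W^*)-\Phi(W^k)\ \le\ \Phi(W^*)\ \le\ \|X-W^*\|^2-2\eta\big(\mathcal G(X)-\mathcal G^*\big)+4B^2\eta^2. \tag{6}
$$

The last inequality is (5) with $\|g\|\le2B$. The first is the usual growth of a strongly convex function around its minimizer. To verify it, note that $\Phi-\|\cdot\|^2$ is convex, so for $0<t<1$,

$$
0\le\frac{\Phi\big(W^k+t(W^*-W^k)\big)-\Phi(W^k)}{t}\le\Phi(W^*)-\Phi(W^k)-(1-t)\|W^k-W^*\|^2,
$$

and let $t\to0$.

Summing (6) over $k=1,\dots,K$ gives

$$
2\sum_{k=1}^K\eta_k\big(\mathcal G(W^{k-1})-\mathcal G^*\big)\le\|W^0-W^*\|^2+4B^2\sum_{k=1}^K\eta_k^2.
$$

For $\eta_k=1/\sqrt K$ we have $\sum_k\eta_k=\sqrt K$ and $\sum_k\eta_k^2=1$, which yields the stated bound. Under the second step-size rule, the right side stays bounded while $\sum_k\eta_k$ diverges. Hence the non-negative gaps $\mathcal G(W^k)-\mathcal G^*$ have lower limit $0$. ∎

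## Appendix B: Proof of Theorem 2

Integrating the Lipschitz gradients along the segment from $X$ to $W$ shows that $R_{\mathcal F}(W)$ and $R_{\mathcal A}(W)$ are at most $\frac L2\|W-X\|^2$. In any round with $M\eta\le1$, it follows that for all $W$,

$$
2\alpha R_{\mathcal A}(W)\le\|W-X\|^2,\qquad 2\eta R_{\mathcal F}(W)\le\tfrac12\|W-X\|^2. \tag{7}
$$

Using (5) at $W^k$ and (4) at $T$, we obtain

$$
2\eta\big(\mathcal G(W^k)-\mathcal G(X)\big)+\eta^2\|g\|^2\ \le\ \Phi(W^k)\ \le\ \Phi(T)\ =\ 2\eta R_{\mathcal F}(T)\ \le\ \tfrac12\eta^2\|g\|^2. \tag{8}
$$

That is, $\eta\|\nabla\mathcal G(X)\|^2\le4(\mathcal G(X)-\mathcal G(W^k))$. If $M\eta_k\le1$ for $s<k\le K$, summing gives

$$
\sum_{k=s+1}^K\eta_k\|\nabla\mathcal G(W^{k-1})\|^2\le4\big(\mathcal G(W^s)-\mathcal G^*\big). \tag{9}
$$

Let $\eta_k=1/\sqrt K$. If $K\ge M^2$, then (9) with $s=0$ gives the stated bound without its last term. If $K<M^2$, that last term alone is at least $\|\nabla\mathcal G(W^0)\|^2$, so the bound holds as well.

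Under the second step-size rule, (9) holds for some fixed $s$ and all $K>s$. Since $\sum_k\eta_k$ diverges, the gradient norms have lower limit $0$. ∎

## Appendix C: Proof of Corollary 3

The columns of $T$ are the points $\mathbf t_i$. Adding the clients' conditions and applying Lemma 1 gives $\Phi(W^k)\le\Phi(T)$.

Let $\mathbf x_i$ and $\mathbf z_i$ be the columns of $X$ and $W-X$. The concave function $A$ lies below its tangent at $\|\mathbf x_i-\mathbf x_j\|^2$, and

$$
\|\mathbf w_i-\mathbf w_j\|^2-\|\mathbf x_i-\mathbf x_j\|^2=2\langle\mathbf x_i-\mathbf x_j,\mathbf z_i-\mathbf z_j\rangle+\|\mathbf z_i-\mathbf z_j\|^2.
$$

When the tangent inequalities are summed over $i<j$, the linear terms add up to $\langle\nabla\mathcal A(X),W-X\rangle$. Since $0\le A'\le a$,

$$
R_{\mathcal A}(W)\le a\sum_{i<j}\|\mathbf z_i-\mathbf z_j\|^2=a\Big(m\|W-X\|^2-\Big\|\sum_i\mathbf z_i\Big\|^2\Big)\le am\|W-X\|^2.
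$$

Together with the hypothesis on $\mathcal F$, this gives (7) whenever $M\eta\le1$. The rest of Appendix B applies unchanged. ∎
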